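# Which Matérn Kernel Centers Are Persistently Excited? An Exact Condition for Polynomial Flows with Hyperbolic or Attracting Minimal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual sufficient conditions for persistence of excitation (PE) of a kernel estimator require the trajectory to keep visiting every kernel center. This paper asks what happens to centers that are never visited. We consider Sobolev–Matérn kernels of any order $\nu>0$, and bounded trajectories of polynomial vector fields for which each minimal subset of the limit set is an equilibrium, hyperbolic, or attracting. In this setting, the space spanned by finitely many kernel functions fails to be PE exactly when the distances to the centers satisfy one of three explicit relations on such a subset. For $\nu\ne1/2$, it follows that all finite sets of centers are PE, wherever they lie, unless an orbit in the limit set is confined to a hyperplane. An example in $\mathbb R^3$ shows that the dynamical hypothesis cannot be omitted. In the plane, for $\nu=3/2,5/2,\dots$, it is not needed, and a nonzero polynomial field may also be augmented by a kernel expansion. Every periodic orbit of such a planar system excites every finite set of centers. The results are qualitative and give no explicit lower bound on the level of excitation.

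## I. Introduction

An adaptive estimator in a reproducing kernel Hilbert space (RKHS) is implemented by expanding an unknown nonlinearity in kernel functions with finitely many centers. Convergence of the coefficients is then deduced from a persistence of excitation condition. Since this condition is hard to test directly, one looks for criteria stated in terms of the trajectory and the positions of the centers.

### A. PE Conditions and Center Placement

Kurdila, Narcowich and Ward [1] prove that radial basis functions are PE when small balls around their centers are visited regularly. Gorinevsky [2] and Lu and Başar [3] give related results. Wang and Hill [4] show that a periodic trajectory excites those basis functions of a lattice whose centers are close to it. This partial PE property is still the starting point of recent work on deterministic learning [5]. The conditions of Lekang and Lamperski [6] for ReLU networks similarly require every activation hyperplane to be crossed. Padoan, Scarciotti and Astolfi [7] characterize PE of the solutions of autonomous systems by a rank condition. For kernel regressors, such a test would have to be repeated for each set of centers.

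Paruchuri, Guo and Kurdila [8] extend the visiting condition to kernels on embedded manifolds, and they use it to select centers in [9]. Their example is a polynomial oscillator with the Matérn kernel of order $3/2$. They note that, for a center off the limit set, their condition can be checked only if the admissible radius of the balls is known.

The results of [1]–[4], [8] do not decide whether a set of centers is PE when some centers lie far from the trajectory. We therefore ask: *for plants and kernels of the kind in this example, exactly which finite sets of centers are PE?*

### B. Summary of New Results

The answer does not involve proximity to the trajectory.

1. Theorem 1 gives a necessary and sufficient condition for any finite set of centers, in any dimension $d\ge2$ and for any Matérn order. It assumes a polynomial vector field and a bounded trajectory. The minimal subsets of the limit set must be equilibria, hyperbolic, or attracting (Condition 1).
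2. Under the same assumptions and for $\nu\neq1/2$, Corollary 1 shows that all finite sets of centers are PE if and only if the affine regressor $(1,x^T)$ is PE.
3. For half-integer orders, Theorem 2 removes the dynamical hypothesis on every minimal set that lies in no algebraic hypersurface.
4. For $d=2$ and $\nu=3/2,5/2,\dots$, Theorem 3 removes that hypothesis entirely and allows kernel expansions in the plant. For these planar plants, Corollary 2 gives exponential parameter convergence without the visiting hypothesis of [8].

The main step shows that a kernel expansion vanishing on a hyperbolic or attracting minimal set also vanishes on an open piece of its Zariski closure. This step adapts Poincaré's observation that nonzero characteristic exponents obstruct first integrals [10]. The remaining algebraic problem is solved with the standard tool of $p$-curvature [11].

Two transcendence results are close in spirit. Singer [12] relates Liouvillian relations along planar orbits to first integrals, and Binyamini, Kiro, Kozma and Pila [13] prove Ax–Lindemann type statements for Bessel functions of generic order. We need only linear relations, but for every order. The device of separating radial functions by their singularities is familiar from kernel collocation [14].

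Section II collects background. Section III proves the exact condition, and Section IV treats half-integer orders. Section V gives examples, and Section VI concludes.

## II. Review of Kernel Estimation and PE

### A. The Matérn Kernels

Throughout, $d\ge 2$, $\nu>0$, and

$$\mathcal K(x,y)=\phi(\|x-y\|),\qquad \phi(r)=r^\nu K_\nu(r),$$

where $K_\nu$ is the modified Bessel function of the second kind. Length scales and anisotropies can be absorbed in a linear change of coordinates. The kernel is strictly positive definite.

We use the following facts [15], [16]. On $(0,\infty)$ we have $\phi>0$, $\phi'<0$, and

$$\phi''=\frac{2\nu-1}{r}\,\phi'+\phi. \tag{1}$$

There are entire functions $a,b$ with $b(0)\ne0$ such that

$$\phi(r)=\begin{cases}a(r^2)+r^{2\nu}b(r^2),&\nu\notin\mathbb Z,\\ a(r^2)+r^{2\nu}b(r^2)\log r,&\nu\in\mathbb Z.\end{cases} \tag{2}$$

We call $\nu$ a *half-integer* if $\nu=m+\frac12$ for an integer $m\ge0$. In that case $\phi$ is a positive multiple of $\theta_m(r)e^{-r}$. Here $\theta_m$ is the reverse Bessel polynomial. It is monic of degree $m$, has integer coefficients, and satisfies

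$$r\theta_m''-2(r+m)\theta_m'+2m\theta_m=0. \tag{3}$$

For a set $\Omega_n=\{x_1,\dots,x_n\}$ of distinct centers in $\mathbb R^d$, we write

$$r_i(x)=\|x-x_i\|,\qquad q_i=r_i^2,\qquad \mathcal H_{\Omega_n}=\operatorname{span}\{\phi(r_1),\dots,\phi(r_n)\}.$$

The space $\mathcal H_{\Omega_n}$ carries the RKHS norm.

### B. Persistence of Excitation and Convergence

Let $x(t)$, $t\geq0$, be a bounded solution of $\dot x=F(x)$, with $F$ locally Lipschitz. We denote the flow by $\Phi_t$ and the positive limit set of the solution by $\omega^+$. A *minimal set* is a nonempty compact invariant set in which every orbit is dense. Every nonempty compact invariant set contains one. Hyperplanes are affine, and periodic orbits are nonconstant.

**Definition 1.** The set $\Omega_n$ is *PE* if there are $T,\Delta,\gamma>0$ such that

$$\int_t^{t+\Delta}g(x(\tau))^2\,d\tau\ge\gamma\|g\|^2\qquad\text{for all }t\ge T,\ g\in\mathcal H_{\Omega_n}.$$

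This is the condition PE $\mathcal H_{\Omega_n}$-2 of [8]. It is equivalent to classical PE of the regressor $\mathbf k=(\phi(r_1),\dots,\phi(r_n))^T$. A stronger notion tests against the whole RKHS, including its bump functions, and forces the centers to lie in $\omega^+$ [17], [9, Theorem 2]. We do not use that notion.

Consider the plant and estimator

$$\begin{aligned}\dot x&=Ax+Bf(x),\\ \dot{\hat x}&=A\hat x+B\,\mathbf k(x)^T\hat\alpha,\\ \dot{\hat\alpha}&=\Gamma^{-1}S^{-1}\mathbf k(x)B^TP(x-\hat x).\end{aligned} \tag{4}$$

Here $A$ is Hurwitz, $0\ne B\in\mathbb R^d$, $\Gamma>0$, and $S=[\mathcal K(x_i,x_j)]$. The matrix $P$ is symmetric positive definite, with $A^TP+PA$ negative definite.

If $\nu>1/2$, then $\mathbf k(x(t))$ and its derivative are bounded. For such regressors, PE implies that the unforced linear error system is uniformly exponentially stable [18], [19]. Hence $\hat f_n=\mathbf k^T\hat\alpha$ converges exponentially to $f$ when $f\in\mathcal H_{\Omega_n}$. For general $f$, variation of constants gives a constant $c$ such that

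$$\limsup_{t\to\infty}\|\hat f_n(t)-f_n\|\le c\,\|f-f_n\|_{C(\omega^+)}\qquad\text{for all }f_n\in\mathcal H_{\Omega_n}. \tag{5}$$

The next lemma is a standard compactness argument. It holds with $\mathcal H_{\Omega_n}$ replaced by any finite-dimensional space of continuous functions.

**Lemma 1.** *The set $\Omega_n$ is PE if and only if no nonzero $g\in\mathcal H_{\Omega_n}$ vanishes on a minimal subset of $\omega^+$.*

*Proof.* Suppose that $g$ vanishes on a minimal set $M\subseteq\omega^+$. Choose $t_j\to\infty$ with $x(t_j)\to y\in M$. By continuous dependence, the integral of $g(x)^2$ over $[t_j,t_j+\Delta]$ tends to zero for every $\Delta$.

Conversely, if PE fails, there are $t_j\ge j$ and unit vectors $g_j$ with $\int_{t_j}^{t_j+j}g_j(x)^2\,d\tau<1/j$. Along a subsequence, $g_j\to g\neq0$ and $x(t_j)\to y\in\omega^+$. Then $g$ vanishes on the forward orbit of $y$, whose closure contains a minimal set. ∎

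### C. Algebraic Background

For an open interval $J$, let $\mathbb M$ be the field of quotients of real analytic functions on $J$, with derivation $\partial=d/dt$. An *algebraic arc* is an analytic map $z:J\to\mathbb R^d$ whose coordinates are algebraic over $\mathbb R(t)$.

A *differential module* over a field with derivation $\partial$ is a finite-dimensional vector space with an additive map $\nabla$ such that $\nabla(av)=(\partial a)v+a\nabla v$. The Jordan–Hölder theorem applies to these modules [20]. We also use two published theorems.

* **Ax's theorem** [21]. Let $u_1,\dots,u_n$ be analytic on $J$, and suppose that no nontrivial $\mathbb Q$-linear combination of them is constant. Then $\mathbb R(u_1,\dots,u_n,e^{u_1},\dots,e^{u_n})$ has transcendence degree at least $n+1$ over $\mathbb R$.
* **Cassels' theorem** [22]. A finitely generated subring of $\mathbb R$ embeds in the $p$-adic integers for infinitely many primes $p$. In particular, it has a ring homomorphism onto $\mathbb F_p$ for these primes.

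## III. Necessary and Sufficient Condition for PE

We first list the configurations that obstruct PE.

**Definition 2.** The set $\Omega_n$ is *degenerate* on $\Sigma\subseteq\mathbb R^d$ if at least one of the following holds on $\Sigma$.

* **(D1)** Two of the distances $r_1,\dots,r_n$ coincide.
* **(D2)** Two of the distances are constant.
* **(D3)** The order is a half-integer $m+\frac12$, and $m+2$ of the distances differ from each other by constants.

**Lemma 2.** *If $\Omega_n$ is degenerate on $\Sigma$, then a nonzero $g\in\mathcal H_{\Omega_n}$ vanishes on $\Sigma$. If also $\nu\ne1/2$, then $\Sigma$ lies in a hyperplane.*

*Proof.* Under (D1) or (D2), two kernel functions $\phi(r_i),\phi(r_j)$ are proportional on $\Sigma$, and the nonconstant affine function $q_i-q_j$ is constant there.

Under (D3), let $r$ be one of the distances involved. On $\Sigma$, the $m+2$ kernel functions lie in the span of $e^{-r},re^{-r},\dots,r^me^{-r}$, so they are dependent.

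Now let (D3) hold with $m\ge1$, and suppose that $\Sigma$ lies in no hyperplane. We may assume that $x_1=0$ and that $r_j=r_1+c_j$ on $\Sigma$ for $j=2,3$. Since (D1) fails, $c_j\ne0$. Squaring gives, on $\Sigma$,

$$\|x\|=\langle a_j,x\rangle+\tfrac12c_j(\|a_j\|^2-1),\qquad a_j=-x_j/c_j.$$

The two affine functions on the right must be identical. Thus $a_2=a_3$, and $c_2\ne c_3$ because $x_2\neq x_3$. Comparing constant terms gives $\|a_2\|=1$. Then $\|x\|=\langle a_2,x\rangle$ on $\Sigma$, so $\Sigma$ lies in a line, a contradiction. ∎

We next prove a converse on algebraic arcs. Let $\Bbbk$ be a finite extension of $\mathbb R(t)$. For nonzero $r\in\Bbbk$, let $\mathcal B(r)$ be the differential module over $\Bbbk$ with basis $e_1,e_2$ and

$$\nabla e_1=(\partial r)\,e_2,\qquad \nabla e_2=(\partial r)\Big(e_1+\frac{2\nu-1}{r}e_2\Big). \tag{6}$$

By (1), these are the equations satisfied by $\phi(r)$ and $\phi'(r)$.

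**Lemma 3.** *If $\mathcal B(r)$ and $\mathcal B(s)$ have a common composition factor, then $(\partial r)^2=(\partial s)^2$.*

*Proof.* The idea is that, modulo a suitable prime, every order is a half-integer. Suppose that $\delta=(\partial r)^2-(\partial s)^2\ne0$. Choose bases of the two modules in which the matrices of $\nabla$ are block triangular and have a diagonal block in common.

*Step 1: Reduction modulo $p$.* Write $\Bbbk=\mathbb R(t)(\vartheta)$, and let $\mu(Z)$ be the monic minimal polynomial of $\vartheta$. Choose a finitely generated ring $R_0\subset\mathbb R$ containing $\nu$ and $1/2$, and a monic $h\in R_0[t]$, with the following properties:

* The coefficients of $\mu$ lie in $R_0[t,1/h]$.
* The ring $R=R_0[t,1/h][\vartheta]$ contains $r^{\pm1}$, $s^{\pm1}$, $\delta^{-1}$ and $(d\mu/dZ)(\vartheta)^{-1}$.
* It contains the entries of the two changes of basis and of their inverses.

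This is possible because only finitely many elements are involved. The ring $R$ is stable under $\partial$ and is isomorphic to $R_0[t,1/h][Z]/(\mu)$.

By Cassels' theorem there is a homomorphism $R_0\to\mathbb F_p$, and $p$ is odd. Sending $\vartheta$ to a root of the reduced polynomial extends it to a homomorphism $R\to\Bbbk_p$. Here $\Bbbk_p$ is a finite separable extension of $\mathbb F_p(t)$, and the homomorphism commutes with $\partial$. We keep the same letters for the images. The reduced modules still have a common block, and $\delta\neq0$ in $\Bbbk_p$.

On $\Bbbk_p$, the map $\partial^p$ is a derivation that kills $t$, so $\partial^p=0$. By the Leibniz rule, $\nabla^p$ is therefore $\Bbbk_p$-linear. Because of the common block, the maps $\nabla^p$ of the two reduced modules have a common eigenvalue.

*Step 2: The eigenvalues on the reduction of $\mathcal B(r)$ are $\pm(\partial r)^p$.* This is clear if $\partial r=0$, so assume that $\partial r\ne0$. Choose an integer $j\ge0$ with $2\nu-1=2j$ in $\mathbb F_p$. For $\epsilon=\pm1$, define a linear form $\pi_\epsilon$ by

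$$\pi_\epsilon(e_1)=\theta_j(\epsilon r),\qquad \pi_\epsilon(e_2)=\epsilon\,(\theta_j'-\theta_j)(\epsilon r).$$

It is nonzero, since $\theta_j$ is monic and $r$ is transcendental over $\mathbb F_p$. Put $a=-\epsilon\,\partial r$. Equations (3) and (6) give $\pi_\epsilon\nabla=(\partial+a)\pi_\epsilon$.

Jacobson's identity in characteristic $p$ states that

$$(\partial+a)^p=\partial^p+a^p+\partial^{p-1}(a).$$

Here $\partial^{p-1}(a)=-\epsilon\,\partial^pr=0$. Hence $\pi_\epsilon\nabla^p=-\epsilon(\partial r)^p\pi_\epsilon$, which gives both eigenvalues.

The same computation applies to $s$. The common eigenvalue now yields $\delta^p=0$, a contradiction. ∎

**Lemma 4.** *If a nonzero $g\in\mathcal H_{\Omega_n}$ vanishes on an algebraic arc that avoids the centers, then $\Omega_n$ is degenerate on that arc.*

*Proof.* Write $g=\sum\alpha_i\phi(r_i)$, and discard the centers with $\alpha_i=0$. Regard the $r_i$ as functions on the arc, and let $\Bbbk=\mathbb R(t,r_1,\dots,r_n)\subset\mathbb M$. The assignment $e_1\mapsto\phi(r_i)$, $e_2\mapsto\phi'(r_i)$ defines a $\Bbbk$-linear map $\mathcal B(r_i)\to\mathbb M$ that carries $\nabla$ to $\partial$.

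Let $C=\{i:(\partial r_i)^2=(\partial r_1)^2\}$. Let $\mathcal N$ be the sum of the images for $i\in C$, and $\mathcal N'$ the sum of the other images. By Lemma 3, these two modules have no composition factor in common. Thus $\mathcal N\cap\mathcal N'=0$, and

$$\sum_{i\in C}\alpha_i\phi(r_i)=0.$$

Since $\phi>0$, the set $C$ has at least two elements. If $r_1$ is constant, we obtain (D2).

Otherwise, $r_i=\epsilon_i(r_1+c_i)$ for $i\in C$, with $\epsilon_i=\pm1$. If two of the $c_i$ agree, positivity of the distances gives (D1). Assume therefore that the $c_i$ are distinct. On an interval of real $w$, we have

$$\sum_{i\in C}\alpha_i\,\phi\big(\epsilon_i(w+c_i)\big)=0. \tag{7}$$

Each term continues holomorphically to the upper half-plane, and from there across every real point other than $-c_i$. If $\nu$ is not a half-integer, (2) shows that the $i$th term is singular at $-c_i$. This contradicts (7).

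Hence $\nu=m+\frac12$. The functions $e^w$ and $e^{-w}$ are independent over the polynomials, so the terms of (7) with $\epsilon_i=1$ sum to zero. These include the term $i=1$. With $\beta_i=\alpha_ie^{-c_i}$, we obtain $\sum_{\epsilon_i=1}\beta_i\theta_m(w+c_i)=0$.

The polynomials $\theta_m,\theta_m',\dots,\theta_m^{(m)}$ are independent, so Taylor's formula gives $\sum_{\epsilon_i=1}\beta_ic_i^j=0$ for $0\le j\le m$. By the Vandermonde determinant, the sum has at least $m+2$ terms. This is (D3). ∎

Orbits of polynomial systems need not be algebraic. The following hypothesis lets us reduce to Lemma 4 nonetheless.

**Condition 1.** Each minimal set $M\subseteq\omega^+$ is an equilibrium or has one of the following properties.

* **(H)** It carries an ergodic invariant probability measure for which the Lyapunov exponent $0$ has multiplicity one.
* **(A)** It is asymptotically stable for the restriction of the flow to some invariant real algebraic set containing it, for example $\mathbb R^d$.

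Property (H) covers hyperbolic periodic orbits of any index. It also covers every minimal subset of a uniformly hyperbolic set without equilibria, and so includes chaotic limit sets. Property (A) covers asymptotically stable cycles and quasiperiodic tori. It holds trivially when $M$ is a connected component of an invariant algebraic set.

**Lemma 5.** *Let $F$ be polynomial, and let $M$ be a minimal set of one of the types in Condition 1. If a nonzero $g\in\mathcal H_{\Omega_n}$ vanishes on $M$, then $\Omega_n$ is degenerate on $M$.*

*Proof.* Discard the centers whose coefficients in $g$ are zero. At least two remain. If $M$ is an equilibrium, (D2) holds. We may thus assume that $F$ has no zero on $M$.

*Step 1: $M$ contains no center.* Suppose that $x_i\in M$. Then $q_i(\Phi_tx_i)=\tau(t)^2$, where $\tau$ is an analytic local coordinate at $t=0$. By (2), $\phi(|\tau|)$ is not analytic at $0$. All other terms of $g(\Phi_tx_i)$ are analytic there, which is a contradiction. Hence $M\subset U:=\mathbb R^d\setminus\Omega_n$.

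*Step 2: The Zariski closure is smooth along $M$.* Let $I$ be the ideal of real polynomials that vanish on $M$, and let $V\subseteq\mathbb R^d$ be its zero set. Orbits in $M$ are analytic and dense. A polynomial that vanishes on any orbit arc in $M$ therefore belongs to $I$. It follows that $I$ is prime and is stable under the Lie derivative $L_F$.

Let $h$ be a column of generators of $I$. Then $L_Fh=Gh$ for a polynomial matrix $G$. Solving this linear equation gives $h(\Phi_tx)=\Theta(t,x)h(x)$, with $\Theta$ invertible. Thus $V$ is invariant, and

$$Dh(\Phi_ty)\,D\Phi_t(y)=\Theta(t,y)\,Dh(y)\qquad(y\in V).$$

The rank $e$ of $Dh$ is consequently constant on the orbit of any $y\in M$. All minors of order $e+1$ then lie in $I$, so $e$ is the generic rank of $Dh$ on $V$. Hence every point of $M$ is a nonsingular point of $V$. Near $M$, the set $V$ is an analytic manifold with tangent spaces $\ker Dh$ [23, Section 3.3].

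*Step 3: A first integral.* Write $\phi(r)=\psi(r^2)$. By (1), $4q\psi''=4(\nu-1)\psi'+\psi$. Let $\Psi(q)$ be a fundamental matrix on $(0,\infty)$ of the corresponding system for $(\psi,\psi')^T$, and set

$$Y(x)=\operatorname{diag}\big(\Psi(q_1(x)),\dots,\Psi(q_n(x))\big).$$

This matrix is single-valued, analytic and invertible on $U$. Its directional derivatives are $\partial_vY=C_vY$, where $C_v(x)$ is linear in $v$ and rational in $x$, without poles in $U$. Also, $g=a_0Yc$ for a constant row $a_0$ and a constant column $c$.

Define rational rows by $a_{j+1}=L_Fa_j+a_jC_F$, so that $L_F^j(a_0Y)=a_jY$. Put

$$E(x)=\operatorname{span}\{a_j(x)Y(x):j\ge0\}.$$

By analyticity, $E(x)$ is the span of the values of $a_0Y$ along any orbit arc in $U$ through $x$. Thus $E$ is constant along such arcs. At every point of $M$ it equals

$$E_0=\operatorname{span}\{a_0Y(y):y\in M\},$$

and all rows in $E_0$ annihilate $c$.

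Let $\rho=\dim E_0$. The minors of order $\rho+1$ formed from the rows $a_j$ vanish on $M$. Being rational, they vanish on $V\cap U$. By lower semicontinuity of rank, $\dim E=\rho$ on a neighborhood $N$ of $M$ in $V$, which we take to be a manifold. Hence $E$ is an analytic map from $N$ to a Grassmannian.

*Step 4: $E$ is locally constant on $V$.* Fix $y_0\in M$. We show that $E=E_0$ near $y_0$ in $V$.

Under (A), the algebraic set in the hypothesis contains $V$. The forward orbit of any $x\in V$ close to $y_0$ therefore stays in $N$ and tends to $M$. By continuity, $E(x)=E(\Phi_tx)\to E_0$, so $E(x)=E_0$.

Under (H), apply Oseledets' theorem [24] to the invariant bundle $TV|_M$. The direction $F$ accounts for the only zero exponent. Hence, for almost every $y$,

$$T_yV=\mathbb RF(y)\oplus T_y^s\oplus T_y^u,$$

where $D\Phi_t(y)v\to0$ as $t\to+\infty$ for $v\in T_y^s$, and as $t\to-\infty$ for $v\in T_y^u$. Invariance of $E$ gives

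$$dE_y(F(y))=0,\qquad dE_y(v)=dE_{\Phi_ty}\big(D\Phi_t(y)v\big).$$

Since $dE$ is bounded on the compact set $M$, we get $dE_y=0$ almost everywhere. An invariant probability measure on a minimal set has full support, so $dE_y=0$ for all $y\in M$.

We now use the fact that the equation $dE=0$ is algebraic, although $E$ need not be. Let $\mathsf A(x)$ consist of $\rho$ of the rows $a_j(x)$ that are independent at $y_0$. Near $y_0$, the space $E(x)$ is the row space of $\mathsf AY$, and

$$\partial_v(\mathsf AY)=(\partial_v\mathsf A+\mathsf AC_v)Y.$$

Since $Y$ is invertible, $dE_x(v)=0$ if and only if

$$\operatorname{rank}\begin{pmatrix}\mathsf A\\ \partial_v\mathsf A+\mathsf AC_v\end{pmatrix}=\rho. \tag{8}$$

By Cramer's rule, $TV$ is spanned near $y_0$ by rational vector fields $v$ that are regular at $y_0$. For each of them, the minors of order $\rho+1$ in (8) are rational functions that are regular at $y_0$. They vanish on an orbit arc through $y_0$, so their numerators belong to $I$. Thus $dE=0$ near $y_0$ in $V$, which proves the claim.

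*Step 5: Passage to an algebraic arc.* Since $a_0Y(x)\in E(x)=E_0$, the function $g$ vanishes on a neighborhood $N_0$ of $y_0$ in $V$. We take $N_0\subset U$ to be the graph of an analytic semialgebraic map over an open ball in $\dim V$ of the coordinates.

Let $W$ be the span of $1,r_1,\dots,r_n$ as functions on $N_0$. Choose finitely many points of $N_0$ at which evaluation is injective on $W$. This property survives small displacements of the points. By the Weierstrass approximation theorem, some polynomial path in the ball passes close enough to their projections.

The lift of this path to $N_0$ is an algebraic arc on which $g$ vanishes and to which $W$ restricts injectively. By Lemma 4, $\Omega_n$ is degenerate on this arc. Conditions (D1)–(D3) are linear relations among $1,r_1,\dots,r_n$, so the same relations hold on $N_0$. In particular they hold on an orbit arc through $y_0$. By Step 1, analyticity and density, they hold on $M$. ∎

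We can now state the main result.

**Theorem 1.** *Let $\nu>0$, and let $x(t)$ be a bounded trajectory of a polynomial vector field on $\mathbb R^d$ that satisfies Condition 1. A finite set $\Omega_n\subset\mathbb R^d$ is PE if and only if it is not degenerate on any minimal subset of $\omega^+$.*

*Proof.* By Lemma 1, PE fails exactly when a nonzero $g\in\mathcal H_{\Omega_n}$ vanishes on a minimal set $M\subseteq\omega^+$. By Lemmas 2 and 5, this is equivalent to degeneracy on $M$. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, and for $\nu\ne1/2$, the following are equivalent.*

1. *Every finite set of centers in $\mathbb R^d$ is PE.*
2. *No orbit in $\omega^+$ lies in a hyperplane.*
3. *The regressor $(1,x(t)^T)$ is PE.*

*Proof.* The closure of each orbit in $\omega^+$ contains a minimal set. Statements 2 and 3 are therefore equivalent by Lemma 1, applied to the affine functions. Statement 2 implies statement 1 by Theorem 1 and Lemma 2. If an orbit lies in a hyperplane, then two distinct mirror images across that hyperplane satisfy (D1) on its closure, and this pair is not PE. ∎

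Remarks on Theorem 1:

1. Suppose that $f$ in (4) is polynomial, $\nu>1/2$, and the hypotheses and statement 2 of Corollary 1 hold. Then the ultimate bound (5) holds for every placement of the centers.
2. If $\nu$ is not a half-integer, only (D1) and (D2) can occur. Under the hypotheses of the theorem, a set is then PE as soon as each of its pairs is PE.
3. Distance still limits the level of excitation. If a center $x_i$ is at distance $\delta$ from $\omega^+$, the choice $g=\phi(r_i)$ in Definition 1 gives $\gamma\le\Delta\,\phi(\delta)^2/\phi(0)$. Placing centers near the limit set thus remains sound practice.

## IV. Extensions for Kernels of Half-Integer Order

In this section $\nu=m+\frac12$, and we weaken or remove Condition 1.

Both proofs use the following setting. Consider an analytic arc that avoids the centers and lies in no algebraic hypersurface. Its coordinates are algebraically independent, so restriction to the arc embeds the field $\mathbb K=\mathbb R(x)$ of rational functions in $\mathbb M$. Put $\mathbb L=\mathbb K(r_1,\dots,r_n)\subset\mathbb M$.

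The $q_i$ are pairwise nonproportional irreducible real polynomials, so no nonempty product of distinct $q_i$ is a square in $\mathbb K$. Therefore $\mathbb L/\mathbb K$ is Galois of degree $2^n$. Its group is generated by automorphisms $\sigma_i$, where $\sigma_i$ changes the sign of $r_i$ and fixes the other $r_j$. In particular, $1,r_1,\dots,r_n$ are linearly independent over $\mathbb K$.

**Theorem 2.** *Let $\nu$ be a half-integer and $F$ a polynomial vector field on $\mathbb R^d$. No nonzero $g\in\mathcal H_{\Omega_n}$ vanishes on an orbit that lies in no algebraic hypersurface. Consequently, for these orders, Theorem 1 and Corollary 1 need Condition 1 only for the minimal sets that lie in an algebraic hypersurface.*

*Proof.* Suppose otherwise, and work on an arc of the orbit that avoids the centers. By analyticity, this arc lies in no algebraic hypersurface. Discard centers until the kernel functions form a minimal dependent family, of size $n\ge2$. Since $F$ is polynomial, $\mathbb K$ and $\mathbb L$ are stable under $\partial$, and each $\sigma_i$ commutes with $\partial$.

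Set $y_i^\pm=\theta_m(\pm r_i)e^{\mp r_i}$. Then

$$\partial^jy_i^\pm=b_{ij}^\pm e^{\mp r_i},\qquad b_{ij}^\pm\in\mathbb K(r_i),\qquad b_{ij}^-=\sigma_ib_{ij}^+.$$

Analytic functions are dependent exactly when their Wronskian vanishes. Applying the $\sigma_i$ to Wronskians, with the exponentials factored out, shows that $y_1^{\epsilon_1},\dots,y_n^{\epsilon_n}$ is a minimal dependent family for every choice of signs.

Any $n-1$ members of such a family span the same space as all $n$. Changing one sign therefore leaves the span unchanged. Hence a single real space $W$ of dimension $n-1$ contains all $2n$ functions $y_i^\pm$.

Let $\mathcal T$ be the monic differential operator of order $n-1$ with kernel $W$. For any choice of signs, its coefficients are, up to sign, quotients of minors of $(b_{ij}^{\epsilon_i})_{i<n}$. They are thus fixed by every $\sigma_i$ and lie in $\mathbb K$. In the same way, $y_i^+$ and $y_i^-$ span the kernel of a monic second-order operator $\mathcal T_i$ over $\mathbb K$. By (1), their Wronskian is a nonzero constant times $r_i^{2m}\partial r_i$, which lies in $r_i\mathbb K^\times$.

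Since $\ker\mathcal T_i\subseteq W$, the operator $\mathcal T_i$ is a right factor of $\mathcal T$. Thus each module $\mathcal V_i=\mathbb K[\partial]/\mathbb K[\partial]\mathcal T_i$ is a quotient of the module $\mathcal V=\mathbb K[\partial]/\mathbb K[\partial]\mathcal T$, which has dimension $n-1$.

To a differential module over $\mathbb K$, attach the class of the trace of the matrix of $\nabla$ in the additive group

$$\mathbb K\,/\,\{\partial b/b:b\in\mathbb K^\times\}.$$

This class does not depend on the basis, and it is the sum of the classes of the composition factors. The classes of all the $\mathcal V_i$ therefore lie in a subgroup with at most $n-1$ generators, one for each composition factor of $\mathcal V$.

By Abel's formula for the Wronskian, the class of $\mathcal V_i$ is that of $\partial r_i/r_i$. Twice this class is zero. No nonempty sum of distinct ones is zero, since otherwise a product of distinct $r_i$ would lie in $\mathbb K$. These classes thus generate $(\mathbb Z/2)^n$. This group cannot be a subgroup of an abelian group with $n-1$ generators, which proves the first assertion.

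It follows that the conclusion of Lemma 5 holds vacuously for a minimal set that lies in no algebraic hypersurface. This gives the second assertion. ∎

Exact parameter convergence in (4) concerns plants with $f\in\mathcal H_{\Omega_n}$, and these are not polynomial unless $f=0$. The next theorem covers them in the plane.

**Theorem 3.** *Let $d=2$ and $\nu\in\{3/2,5/2,\dots\}$. Let*

$$F(x)=F_0(x)+\sum_jb_j\,\mathcal K(z_j,x),$$

*where $F_0\not\equiv0$ is a polynomial vector field, $b_j,z_j\in\mathbb R^2$, and the sum is finite and possibly empty. Let $x(t)$ be a bounded trajectory. If $\omega^+$ contains no equilibrium, then every finite set of centers is PE. If it contains an equilibrium, then no set of two or more centers is PE.*

*Proof.* The last statement follows from (D2) and Lemmas 1 and 2.

If $\omega^+$ contains no equilibrium, it is a periodic orbit by the Poincaré–Bendixson theorem. By Lemma 1, it suffices to rule out a nonzero $g=\sum\alpha_i\phi(r_i)$ that vanishes on it. Allowing zero coefficients, we may assume that $g$ and $F$ use the same centers $x_1,\dots,x_n$.

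The orbit is a regular closed $C^1$ curve, so it is not a polygon. It is analytic away from the centers. It therefore contains an analytic arc that avoids the centers and lies in no line.

Suppose that this arc lies on an algebraic curve. A subarc, parametrized by one of its coordinates, is then an algebraic arc. Lemmas 4 and 2 put the subarc in a line, which by analyticity is a contradiction.

The arc thus lies on no algebraic curve, and $\mathbb K$ and $\mathbb L$ are defined. Let $\mathfrak p$ be the kernel of

$$\mathbb L[Z_1,\dots,Z_n]\to\mathbb M,\qquad Z_i\mapsto\phi(r_i).$$

The field $\mathbb L$ has transcendence degree two over $\mathbb R$. By Ax's theorem with $u_i=-r_i$, the image has transcendence degree at least $n-1$ over $\mathbb L$. Hence the prime ideal $\mathfrak p$ has height at most one. It contains the linear form $G=\sum\alpha_iZ_i$, so $\mathfrak p=(G)$.

Let $\kappa(r)=\phi'(r)/(r\phi(r))$, which is a rational function. Differentiating $g=0$ along the orbit gives

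$$\sum_i\alpha_i\,\kappa(r_i)\,Z_i\Big\langle x-x_i,\ F_0+\sum_jb_jZ_j\Big\rangle\in(G).$$

The ideal $(G)$ is homogeneous, so the part of degree one in $Z$ is a multiple of $G$. At least two coefficients are nonzero, say $\alpha_1$ and $\alpha_2$. In $\mathbb L$ we then have

$$\kappa(r_1)\langle x-x_1,F_0\rangle=\kappa(r_2)\langle x-x_2,F_0\rangle.$$

Apply $\sigma_1$ and subtract to get $(\kappa(r_1)-\kappa(-r_1))\langle x-x_1,F_0\rangle=0$. The function $\kappa$ is not even, because $r\kappa(r)\to-1$ as $r\to\pm\infty$. Hence $\langle x-x_1,F_0\rangle$ is the zero polynomial, and likewise $\langle x-x_2,F_0\rangle$. The vectors $x-x_1$ and $x-x_2$ span the plane for $x$ off a line. Thus $F_0\equiv0$, a contradiction. ∎

**Corollary 2.** *In (4), let $d=2$, $\nu\in\{3/2,5/2,\dots\}$ and $f\in\mathcal H_{\Omega_n}$. Suppose that the plant trajectory is bounded and that its limit set contains no equilibrium. Then $\hat x-x\to0$ and $\hat f_n\to f$ exponentially, whatever the number and positions of the centers.*

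*Proof.* Apply Theorem 3 with $F_0(x)=Ax$, which is nonzero because $A$ is Hurwitz. Then use the stability result recalled in Section II-B. ∎

## V. Examples

We write the coordinates as $(\xi,\eta)$ or $(\xi,\eta,\zeta)$.

### A. The Piezoelectric Oscillator

The example in [8] is

$$\dot\xi=\eta,\qquad 0.9745\,\dot\eta=-k_1\xi-k_3\xi^3-k_5\xi^5,$$

with $k_1=329.9006$, $k_3=-1.2901\times10^5$ and $k_5=1.2053\times10^9$. Since $k_3^2<4k_1k_5$, the origin is the only equilibrium. Every other orbit is a closed level curve of the polynomial energy, so (A) holds.

By Corollary 1, for every $\nu\ne1/2$, every nonzero initial condition excites every finite set of centers in the plane. This remains true after the coordinate scaling used in [8]. No radius has to be computed for centers off the limit set.

### B. Half-Integer Orders Are Exceptional

Let $a>b>0$ and $c=\sqrt{a^2-b^2}$. The ellipse $x(t)=(a\cos t,b\sin t,0)$ is an orbit of a linear system and satisfies (A). Place centers on its focal hyperbola,

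$$x_i=(c\cosh u_i,\ 0,\ b\sinh u_i),\qquad 0\le u_1<\dots<u_n.$$

Direct calculation gives $r_i=a\cosh u_i-c\cos t$, so (D1) and (D2) fail. By Theorem 1, this set is PE for every $n$ when $\nu$ is not a half-integer. For $\nu=m+\frac12$, it is PE exactly when $n\le m+1$.

The exclusion of $\nu=1/2$ in Corollary 1 is also necessary. The curve

$$\zeta=\sqrt{1+\xi^2+\eta^2},\qquad \xi^2+2\eta^2=1$$

is a nonplanar periodic orbit of $F=(-2\eta\zeta,\ \xi\zeta,\ -\xi\eta)$, and it satisfies (A). Its distances to the two points $(0,0,\pm\sqrt2)$ differ by $2$. For $\nu=1/2$, this pair satisfies (D3) and is not PE.

### C. Condition 1 Cannot Be Omitted in Three Dimensions

Let $\nu\in\{3/2,5/2,\dots\}$. Take two centers on the $\zeta$-axis and a circle $C_0=\{r_1=\rho_1,\ r_2=\rho_2\}$ of positive radius, with $\rho_1\ne\rho_2$. Put $\lambda=\phi(\rho_1)/\phi(\rho_2)\ne1$ and $s=\rho_1+\rho_2+\varepsilon\xi\eta$. Consider the equations

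$$H_1:=\log\frac{\phi(r_1)}{\lambda\,\phi(r_2)}=0,\qquad H_2:=r_1+r_2-s=0.$$

Near $C_0$, use $r_1$, $r_2$ and the polar angle as coordinates. At $\varepsilon=0$, the Jacobian determinant with respect to $(r_1,r_2)$ is

$$\frac{\phi'(\rho_1)}{\phi(\rho_1)}+\frac{\phi'(\rho_2)}{\phi(\rho_2)}<0.$$

For small $\varepsilon\ne0$, the equations therefore define a regular closed curve $C_\varepsilon$ near $C_0$.

Its tangent field $\operatorname{grad}H_1\times\operatorname{grad}H_2$ is rational in $(x,r_1,r_2)$. On the curve,

$$r_1=\tfrac12\Big(s+\frac{q_1-q_2}{s}\Big),\qquad r_2=\tfrac12\Big(s-\frac{q_1-q_2}{s}\Big).$$

Substitute these expressions and clear the denominators, none of which vanishes on the curve. The result is a polynomial vector field with $C_\varepsilon$ as a periodic orbit. Along it, $\phi(r_1)-\lambda\phi(r_2)=0$, so the two centers are not PE.

The curve is not planar. It contains the four points of $C_0$ with $\xi\eta=0$, so it could lie only in the plane of $C_0$. On that plane, $H_1$ is an analytic function of the distance from the axis, and it tends to $-\log\lambda\ne0$ at infinity. Its only zeros near $C_0$ are thus the points of $C_0$. For small $\varepsilon$ this would force $C_\varepsilon=C_0$, but $H_2$ does not vanish identically on $C_0$.

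By Lemma 2, the pair is not degenerate on $C_\varepsilon$. Both Theorem 1 and Corollary 1 therefore fail without Condition 1, and Theorem 3 does not extend to $d=3$.

## VI. Conclusion

For bounded trajectories of polynomial flows that satisfy Condition 1, we have determined exactly which finite sets of Matérn centers are persistently excited. The only obstructions are the distance relations (D1)–(D3), and the centers need not be visited. For half-integer orders, the dynamical hypothesis matters only on algebraic hypersurfaces. For orders $3/2,5/2,\dots$ it is unnecessary in the plane, but it cannot be omitted in $\mathbb R^3$. Explicit lower bounds on the level of excitation of unvisited centers are left open.
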